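# The Complexity of Open Defaults in Deontic Action Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principle such as "whatever is not known to be forbidden is allowed" speaks about all actions at once. In default logic over Segerberg's deontic action logic it is an *open* default: a schema with action variables that stands for infinitely many defaults. We determine the complexity of reasoning from finitely many such schemas, with variables ranging over all Boolean action terms on an infinite vocabulary. For normal defaults, credulous reasoning is 2ExpTime-complete and skeptical reasoning is Tower-complete. For semi-normal defaults, the two problems are $\Sigma^1_1$-complete and $\Pi^1_1$-complete. The three non-elementary lower bounds hold for fixed schemas and a fixed query, with only ground literals as input. In the normal case negation in consequents is essential for Tower-hardness: without it, skeptical reasoning is elementary.

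## 1 Introduction

A traffic code cannot list every manoeuvre that a vehicle may perform. It settles some cases and leaves the others to general principles, for instance that an action is allowed unless there is reason to think otherwise. An autonomous vehicle has to apply such principles to compound actions that the code never mentions.

Castro, Cassano, Fervari and Areces [5] proposed a logic for this kind of reasoning. They add Reiter's normal defaults [18] to Segerberg's deontic action logic DAL [20], where actions form a Boolean algebra and the permitted and forbidden actions form two ideals. For defaults that lead from a permission to a permission, or from a prohibition to a prohibition, they describe extensions by pairs of ideals. They ask how far this extends to arbitrary prerequisites, justifications and consequents, and name equality and negation in consequents as the obstacles. They also ask for automated reasoning.

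The principles that motivate their logic contain variables. They are schemas such as $\top:\mathsf P(x)\,/\,\mathsf P(x)$, and one schema can already produce continuum many extensions (Section 4). The usual procedures, which search through subsets of a finite set of defaults, do not apply. We study what it costs to reason with such schemas.

### 1.1 Contributions

We consider finite sets of formula and default schemas, instantiated by all actions over a countably infinite vocabulary. The results are as follows.

| Default schemas | Credulous | Skeptical |
|---|---|---|
| consequents are conjunctions of atomic formulas, equations included | elementary | elementary |
| normal, with negation-free consequents or without prerequisites | in 2ExpTime | elementary |
| normal | **2ExpTime-complete** | **Tower-complete** |
| semi-normal, or arbitrary | **$\Sigma^1_1$-complete** | **$\Pi^1_1$-complete** |

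The $\Pi^1_1$ result also holds for Łukaszewicz's justified extensions. Each non-elementary lower bound holds for a fixed finite set of schemas with literal consequents and a fixed query.

For finite propositional theories, credulous and skeptical reasoning lie in dual classes, and normality makes no difference to their complexity [9]. Both facts fail here. The table also separates the two obstacles named in [5]: equations in consequents keep reasoning elementary, while negated atoms do not.

### 1.2 Structure

Section 2 fixes notation and recalls the results we use. Sections 3.1–3.3 prove the decidable upper bounds, and Sections 3.4–3.7 the remaining results. Section 4 gives an example. Section 5 discusses related work and open questions.

## 2 Preliminaries

### 2.1 Boolean Algebras and Their Ideals

Boolean algebras are non-degenerate, with operations $\sqcup,\sqcap,\overline{\phantom a}$. We write $b\setminus c$ for $b\sqcap\overline c$ and ${\downarrow}b$ for the ideal generated by $b$. The *minterms* of a $k$-tuple are the $2^k$ meets of its members and their complements. Let $\mathbf A$ be the free algebra on the basic actions $a_1,a_2,\dots$. We use three standard facts.

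**(B1)** A finite subalgebra $C$ of $B$ is a retract of $B$. Indeed, choose an ultrafilter $u_p\ni p$ for each atom $p$ of $C$, and send $b$ to $\bigsqcup\{p: b\in u_p\}$.

**(B2)** All countable atomless algebras are isomorphic to $\mathbf A$. Every finite extension of a finite subalgebra of $\mathbf A$ embeds in $\mathbf A$ over that subalgebra.

**(B3)** Take two finite algebras with parameters. Suppose that below corresponding minterms of the parameters, the numbers of atoms are equal or both at least $2^q$. Then the algebras agree on first-order formulas of quantifier rank $q$.

An *ideal formula* is built from statements $t=0$ and $t\in I$, for Boolean terms $t$, using connectives and quantifiers over elements and over ideals of $\mathbf A$.

**Proposition 1 (Rabin [16]).** Truth of ideal sentences is decidable. For each fixed $c$, it is decidable in elementary time for sentences with at most $c$ nested blocks of like quantifiers.

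The time bound comes from Rabin's proof. View $\mathbf A$ as the algebra of clopen sets of branches of the binary tree, and code elements and ideals by sets of nodes. This translation into monadic second-order logic adds a bounded number of nested blocks. Each level of nesting costs an elementary blow-up of tree automata [21]. Basic actions may occur as constants, since they can be replaced by an existentially quantified tuple whose minterms are all non-zero.

### 2.2 Deontic Action Logic

Actions are elements of $\mathbf A$, given as terms. Formulas are Boolean combinations of the atomic formulas $\mathsf P(\alpha)$, $\mathsf F(\alpha)$ and $\alpha=\beta$. They are interpreted in Boolean algebras with two ideals that meet in $\{0\}$. DAL is sound and strongly complete for this semantics [20].

The equation $\alpha=\beta$ is equivalent to $\mathsf P(\gamma)\wedge\mathsf F(\gamma)$, where $\gamma$ is the symmetric difference of $\alpha$ and $\beta$. We treat it as an abbreviation.

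**Definition 1.** A *model over* an algebra $B$ is a pair $M=(P,F)$ of ideals of $B$ with $1\notin P\cap F$. It satisfies $\mathsf P(b)$ iff $b\in P$, and $\mathsf F(b)$ iff $b\in F$. The *colour* $M(b)\subseteq\{\mathsf P,\mathsf F\}$ is the set of operators that are false of $b$.

An interpretation of DAL pulls back to a model over $\mathbf A$. Conversely, a model gives an interpretation in $\mathbf A/(P\cap F)$. So consequence over $\mathbf A$ is consequence in DAL. We write $\models$ for consequence and $\mathrm{Cn}$ for deductive closure.

Models are exactly the colourings with $M(0)=\emptyset$, $M(1)\neq\emptyset$ and $M(b\sqcup c)=M(b)\cup M(c)$. These are propositional constraints, so consequence over any $B$ is compact. By (B1), consequence over a finite subalgebra $C$ agrees with consequence over $B$ on formulas over $C$.

### 2.3 Open Defaults

A default $\pi:\rho/\chi$ has a prerequisite $\pi$, a justification $\rho$ and a consequent $\chi$. It is *normal* if $\rho=\chi$, and we then write $\pi/\chi$. It is *semi-normal* if $\chi$ is a conjunct of $\rho$.

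**Definition 2.** A *schema* is a formula or a default whose action terms may contain variables. An *open theory* $(\Phi,\Delta)$ consists of finitely many formula schemas and default schemas. We write $\Phi[B]$ and $\Delta[B]$ for the sets of instances obtained by replacing variables with elements of $B$.

**Definition 3 ([18]).** Let $\Gamma(E)$ be the least deductively closed set $X\supseteq\Phi[\mathbf A]$ such that $\chi\in X$ whenever $\pi:\rho/\chi\in\Delta[\mathbf A]$, $\pi\in X$ and $\neg\rho\notin E$. An *extension* is a fixed point of $\Gamma$. A variable-free formula $\varphi$ is a *credulous* consequence if some extension contains it, and a *skeptical* consequence if all do.

A set of default instances is *grounded* if it can be enumerated so that each prerequisite follows from $\Phi[\mathbf A]$ and earlier consequents. The *generating defaults* of $E$ are the instances whose prerequisite is in $E$ and whose justification is consistent with $E$. We use the following results of [18], whose proofs need only a compact classical consequence relation.

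- The generating defaults of an extension are grounded, and their consequents together with $\Phi[\mathbf A]$ axiomatize it.
- If $\Phi[\mathbf A]$ is consistent, so is every extension. Otherwise the set of all formulas is the only extension.
- For normal defaults, an extension under a subset of the defaults is contained in an extension under all of them (*semi-monotonicity*).

A set $G$ of instances is *compatible* if each of its justifications is consistent with $\Phi[\mathbf A]$ plus the consequents of $G$. A *justified extension* [12] is the deductive closure of $\Phi[\mathbf A]$ and the consequents of a maximal grounded compatible set. Every consistent extension is a justified extension.

Let $\mathrm{tower}(0)=1$ and $\mathrm{tower}(i+1)=2^{\mathrm{tower}(i)}$. Tower is the class of problems decidable in time $\mathrm{tower}(f(n))$ for some elementary $f$. Hardness for it is defined by elementary reductions [19].

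## 3 Reasoning with Open Deontic Defaults

In Sections 3.1–3.3 we fix an input $(\Phi,\Delta,\varphi)$ of size $s$. It mentions $n$ basic actions, which generate a subalgebra $B_0$ with $2^n$ atoms. Its variables are among $\vec x=x_1,\dots,x_k$, with $k\ge1$. All schemas in these sections use only these symbols. Put $d=2^{n+k+2}$.

### 3.1 Extensions and Pairs of Ideals

We begin with the case closest to the algebraic extensions of [5].

**Proposition 2.** If every consequent is a conjunction of atomic formulas, then credulous and skeptical reasoning are elementary, whatever the prerequisites and justifications.

*Proof.* For a pair $I=(I_1,I_2)$ of ideals, possibly both improper, say that $I$ *lists* the formulas $\mathsf P(\alpha)$ with $\alpha\in I_1$ and $\mathsf F(\alpha)$ with $\alpha\in I_2$. Let $\mathrm{Th}(I)$ be the deductive closure of $\Phi[\mathbf A]$ and the listed formulas.

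Let $\gamma(E)$ be the least pair $J$ that lists all conjuncts of $\chi$ whenever $\pi:\rho/\chi$ is an instance with $\pi\in\mathrm{Th}(J)$ and $\neg\rho\notin E$. It exists because such pairs are closed under intersection.

The set $\mathrm{Th}(\gamma(E))$ meets the conditions defining $\Gamma(E)$. Conversely, the pair listing the $\mathsf P$- and $\mathsf F$-atoms of $\Gamma(E)$ meets the condition defining $\gamma(E)$. Hence $\Gamma(E)=\mathrm{Th}(\gamma(E))$, and the extensions are the sets $\mathrm{Th}(I)$ with $I=\gamma(\mathrm{Th}(I))$.

Finally, $\theta\in\mathrm{Th}(I)$ says that every model of $\Phi[\mathbf A]$ that includes $I$ satisfies $\theta$. Both problems are thus expressed by ideal sentences with boundedly many nested blocks, and Proposition 1 applies. ∎

For the rest of Sections 3.1–3.3, $\Delta$ is normal and its consequents are arbitrary.

**Definition 4.** A *structure* $(B,M)$ is an algebra $B\supseteq B_0$ with a model over it. Substructures contain $B_0$ and carry the restricted model, also written $M$. Put
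$$\Sigma_0=\Phi[B],\qquad \Sigma_{t+1}=\Phi[B]\cup\{\chi:\ \pi/\chi\in\Delta[B],\ \Sigma_t\models\pi,\ M\models\chi\},$$
and $E(B,M)=\mathrm{Cn}(\bigcup_t\Sigma_t)$.

The stages $\Sigma_t$ increase. By compactness, $E(B,M)$ is the least deductively closed superset of $\Phi[B]$ that is closed under the rules $\pi/\chi\in\Delta[B]$ with $M\models\chi$. Induction on stages gives two further properties.

- *Monotonicity:* $E(C,M)\subseteq E(B,M)$ for every substructure $C$.
- *Finiteness:* every member of $E(B,M)$ belongs to $E(C,M)$ for some finite substructure $C$.

Call a model $M$ of $\Phi[\mathbf A]$ *saturated* if $M\models\chi$ for every instance $\pi/\chi$ such that $\pi\in E(\mathbf A,M)$ and $\chi$ is consistent with $E(\mathbf A,M)$.

**Lemma 1.** The consistent extensions are the sets $E(\mathbf A,M)$ with $M$ saturated. If $\Phi[\mathbf A]$ is consistent, then $\varphi$ is a credulous consequence iff $\varphi\in E(\mathbf A,M)$ for some model $M$ of $\Phi[\mathbf A]$.

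*Proof.* Let $E$ be an extension and $M\models E$. A consequent true in $M$ is consistent with $E$, so $E(\mathbf A,M)\subseteq E$. If $\pi\in E(\mathbf A,M)$ and $\neg\chi\notin E$, then $\chi\in E$. So $M\models\chi$, and $\chi\in E(\mathbf A,M)$. Thus $E=\Gamma(E)\subseteq E(\mathbf A,M)$, and $M$ is saturated.

Conversely, let $M$ be saturated and $E=E(\mathbf A,M)$. Saturation gives $\Gamma(E)\subseteq E$. Since $M\models E$, the set $\Gamma(E)$ is closed under the rules whose consequents hold in $M$. So $E\subseteq\Gamma(E)$.

For any model $M$ of $\Phi[\mathbf A]$, the same argument shows that $E(\mathbf A,M)$ is an extension under the instances whose consequents hold in $M$. The last claim follows by semi-monotonicity. ∎

### 3.2 Homogeneous Structures

We now bound the size of the finite substructure that a derivation needs. We first do so for structures with many symmetries.

**Definition 5.** Let $m\ge1$. A structure $(H,M)$ is *$m$-homogeneous* if it comes with a partition of $1$ into at most $d$ non-zero *blocks* such that:

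1. each block lies below an atom of $B_0$;
2. all non-zero elements below a block have the same colour;
3. the algebra below each block is countable and atomless, or finite with at most $m$ atoms.

Automorphisms of $H$ that fix the blocks also fix $B_0$ and preserve $M$. *Orbits* refer to this group. The *cells* of a $k$-tuple are the meets of its minterms with the blocks.

By (B2), two $k$-tuples are in the same orbit iff corresponding cells have equally many atoms in the finite blocks, and vanish together in the atomless blocks. So there are at most $J=(m+1)^{d2^k}$ orbits. We regard an instance as a schema together with a $k$-tuple. Each $\Sigma_t$ is then a union of orbits of instances.

Given a tuple $\vec c$, split each of its non-zero cells in an atomless block into $2^{k+2}$ non-zero pieces. Let $C(\vec c)$ be the subalgebra whose atoms are these pieces and the atoms of $H$. It contains $\vec c$ and the blocks, and has at most $L=d\cdot\max(m,2^{2k+2})$ atoms.

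**Lemma 2.** Let $\Sigma$ be a union of orbits of instances. If $\Sigma\models\theta(\vec c)$, then the instances in $\Sigma$ whose tuples lie in $C=C(\vec c)$ already entail $\theta(\vec c)$.

*Proof.* Suppose that a model $M_1$ over $C$ satisfies those instances and refutes $\theta(\vec c)$. In each split cell $e$, some $M_1$-colour $\kappa_e$ occurs on at least $2^k$ pieces. Call these pieces *common*, and all other atoms of $C$ *special*. For each special $p$, choose an ultrafilter $u_p$ of $H$ containing $p$. Define
$$M_2(y)=\bigcup\{\kappa_e: y\sqcap e\ne0\}\ \cup\ \bigcup\{M_1(p): p\text{ special},\ y\in u_p\}.$$
This map preserves finite joins and agrees with $M_1$ on the cells of $\vec c$. So it is a model over $H$ that refutes $\theta(\vec c)$.

Let $\psi(\vec y)\in\Sigma$. Define a tuple $\vec z$ in $C$ by assigning each atom of $C$ to a minterm, as follows.

- A special atom $p$ goes to the minterm whose value at $\vec y$ belongs to $u_p$.
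- The common pieces of $e$ are distributed onto the minterms whose values at $\vec y$ meet $e$, each of which receives at least one.

The tuples $\vec y$ and $\vec z$ agree on the finite blocks, and corresponding minterms meet the same split cells. So they are in the same orbit, and $M_1\models\psi(\vec z)$.

By construction, each cell of $\vec z$ has the same colour under $M_1$ as the corresponding cell of $\vec y$ under $M_2$. Every term of $\psi$ denotes a join of cells, so $M_2\models\psi(\vec y)$. Hence $M_2\models\Sigma$, a contradiction. ∎

**Lemma 3.** Let $(H,M)$ be $m$-homogeneous.

(a) Whether $\varphi\in E(H,M)$ is decidable in time polynomial in $s$, $J$ and $2^{kL}$.

(b) There is a fixed elementary function $f$ such that each $\theta(\vec c)\in E(H,M)$ belongs to $E(D,M)$ for a substructure $D$ that contains $\vec c$ and the blocks and has at most $f(m,s)$ atoms.

*Proof.* The stages stabilize by step $sJ$. To compute a stage as a list of orbits, we test at most $sJ$ entailments. By Lemma 2, each test needs only the at most $4^L$ models over $C(\vec c)$ and its at most $2^{kL}$ tuples. This proves (a).

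For (b), we show by induction that if $\Sigma_t\models\theta(\vec c)$, then a suitable $D$ has at most $g_t$ generators, where
$$g_0=L,\qquad g_{t+1}=L+s\,2^{kL}g_t.$$
For $t=0$, take $D=C(\vec c)$ and apply Lemma 2. At stage $t+1$, Lemma 2 shows that $\theta(\vec c)$ follows from $\Phi[C(\vec c)]$ and at most $s2^{kL}$ consequents. These hold in $M$, and their prerequisites follow from $\Sigma_t$. Let $D$ be generated by $C(\vec c)$ and the substructures obtained for those prerequisites. Monotonicity gives $\theta(\vec c)\in E(D,M)$.

So $2^{g_{sJ}}$ atoms suffice, and this number is elementary in $m$ and $s$. ∎

Let $(B,M)$ be a finite structure with a $k$-tuple $\vec b$. The *sort* of an atom consists of its colour, the atom of $B_0$ above it, and the minterm of $\vec b$ above it. There are $d$ sorts. The *profile* records the number of atoms of each sort, and determines $(B,M,\vec b)$ up to isomorphism.

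Take as blocks the non-zero joins of all atoms of one sort. Below each block with more than $m$ atoms, enlarge the algebra to a countable atomless one, keeping the colour. The result is an $m$-homogeneous structure containing $(B,M)$. We call it the *$m$-completion*.

**Proposition 3.** Credulous reasoning with normal open theories is in 2ExpTime.

*Proof.* We claim that some model $M$ of $\Phi[\mathbf A]$ has $\varphi\in E(\mathbf A,M)$ iff some $2^k$-homogeneous $(H,M)$ has $M\models\Phi[H]$ and $\varphi\in E(H,M)$.

For the forward direction, take a finite substructure $B$ with $\varphi\in E(B,M)$. Let $H$ be its $2^k$-completion, with $\vec b=\vec0$. Each enlarged block has more than $2^k$ atoms in $B$, so every orbit of $k$-tuples meets $B^k$. Hence $M\models\Phi[H]$. Monotonicity gives $\varphi\in E(H,M)$.

Conversely, take a finite $C\subseteq H$ with $\varphi\in E(C,M)$. Embed $C$ in $\mathbf A$ over $B_0$, and let $r:\mathbf A\to C$ be a retraction. The colouring $M\circ r$ extends $M$ on $C$. It satisfies $\psi(\vec a)$ iff $M\models\psi(r\vec a)$. So it is a model of $\Phi[\mathbf A]$, and $\varphi\in E(\mathbf A,M\circ r)$.

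For $m=2^k$, the numbers $J$ and $2^{kL}$ are doubly exponential in $s$. So is the number of $m$-homogeneous structures up to isomorphism. We test each one, checking $\Phi$ orbit by orbit and using Lemma 3(a). The case $\varphi=\top$ decides whether $\Phi[\mathbf A]$ is consistent, and Lemma 1 finishes the proof. ∎

### 3.3 Skeptical Reasoning in Tower

Call $N$ a *cutoff* if, for every $M$, each $\theta(\vec b)\in E(\mathbf A,M)$ belongs to $E(C,M)$ for a substructure $C$ that contains $\vec b$ and has at most $N$ atoms.

**Lemma 4.** There is a cutoff $N\le\mathrm{tower}(2^{O(s)})$.

*Proof.* Take $f(m,s)>m$ in Lemma 3 to be a fixed iterated exponential of $m+s$. Put $m_0=1$ and $m_{j+1}=f(m_j,s)$.

Let $\theta(\vec b)\in E(B,M)$, where $B\subseteq\mathbf A$ is finite and contains $\vec b$. The profile of $(B,M,\vec b)$ has $d$ entries. So one of the $d+1$ intervals $(m_j,m_{j+1}]$, $0\le j\le d$, contains no entry.

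Let $H$ be the $m_j$-completion. By monotonicity and Lemma 3(b), $\theta(\vec b)\in E(D,M)$ for some $D\subseteq H$ that contains the blocks and has at most $m_{j+1}$ atoms. Each enlarged block has more than $m_{j+1}$ atoms in $B$. Below the other blocks, $B$ and $H$ coincide.

Hence $D$ embeds in $B$ by a map that fixes the blocks. This map fixes $B_0$ and $\vec b$ and preserves colours. Its image shows that $N=m_{d+1}$ is a cutoff. ∎

**Lemma 5.** Suppose that all prerequisites are $\top$, or that all consequents are built from atomic formulas by $\wedge$ and $\vee$. Then there is a cutoff elementary in $s$.

*Proof.* Let $(B,M)$ be finite. We first find an elementary $t^*$, independent of $(B,M)$, with $E(B,M)=\mathrm{Cn}(\Sigma_{t^*})$. In the first case, take $t^*=1$.

In the second case, call a *clause* a disjunction of at most $s$ formulas $\mathsf P(p)$ or $\mathsf F(p)$, where each $p$ is an atom of $B$. By distributivity, each consequent instance is equivalent to a set of clauses. Consider the permutations of atoms that preserve colours and fix $B_0$. They have at most $t^*=(s+1)(2ds)^s$ orbits on clauses.

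The clauses entailed by $\Sigma_t$ form an increasing sequence of unions of orbits. If this set does not grow from $t$ to $t+1$, then $\Sigma_t$ entails $\Sigma_{t+1}$ and hence all later stages. So $t^*$ is as required.

Ideals of $B$ are principal. Unfolding Definition 4 therefore expresses $\Sigma_{t^*}\models\theta(\vec b)$ by a first-order formula of quantifier rank at most $q=(t^*+1)(k+2)$: each stage quantifies over one model and one $k$-tuple. The parameters are $\vec b$, the $n$ basic actions and the two generators of the ideals of $M$. Their minterms correspond to the sorts.

By (B3), we may merge atoms of the same sort until at most $2^q$ of each sort remain. So $d\,2^q$ is a cutoff. ∎

**Proposition 4.** Skeptical reasoning with normal open theories is in Tower. It is elementary under either hypothesis of Lemma 5.

*Proof.* Let $N$ be the cutoff from Lemma 4 or 5. For $\theta$ a prerequisite or the query, list the profiles with at most $N$ atoms for which $\theta(\vec b)\in E(C,M)$. This takes time elementary in $N+s$.

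Let $\mathrm{Der}_\theta(M,\vec x)$ say that some partition of $1$ into non-zero elements realizes a listed profile with respect to $M$, $B_0$ and $\vec x$. This is an existential ideal formula, and it is equivalent to $\theta(\vec x)\in E(\mathbf A,M)$.

A model $M'$ satisfies $E(\mathbf A,M)$ iff it satisfies $\Phi[\mathbf A]$ and
$$\forall\vec x\bigwedge_{\pi/\chi\in\Delta}\big(\mathrm{Der}_\pi(M,\vec x)\wedge M\models\chi(\vec x)\ \to\ M'\models\chi(\vec x)\big).$$
A model $M$ of $\Phi[\mathbf A]$ is saturated iff for every such $M'$,
$$\forall\vec x\bigwedge_{\pi/\chi\in\Delta}\big(\mathrm{Der}_\pi(M,\vec x)\wedge M'\models\chi(\vec x)\ \to\ M\models\chi(\vec x)\big).$$

By Lemma 1, $\varphi$ fails to be a skeptical consequence iff some saturated $M$ satisfies $\neg\mathrm{Der}_\varphi(M,\vec0)$. This is an ideal sentence of size elementary in $N+s$, with boundedly many nested blocks. Proposition 1 applies. ∎

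### 3.4 Storing Data in Weak Permissions

The formula $\neg\mathsf F(\alpha)$ expresses weak permission. The lower bounds rest on the fact that weak permissions have almost no joint consequences. For an ideal $P$, let $\Theta_P$ be the set of literals $\mathsf P(\alpha)$ with $\alpha\in P$ and $\neg\mathsf P(\alpha)$ with $\alpha\notin P$. The next lemma is immediate from Definition 1.

**Lemma 6.** Let $\Sigma$ consist of members of $\Theta_P$ and of formulas $\neg\mathsf F(\lambda)$ with $\lambda\ne0$. Then $(P,\{0\})\models\Sigma$. If $\beta\neq1$ and none of these $\lambda$ is below $\beta$, then $(P,{\downarrow}\beta)\models\Sigma\cup\{\mathsf F(\beta)\}$.

Each construction below uses finitely many pairwise disjoint non-zero actions, called *regions*, with join $W$. It also uses at least two *names* $R$, each with a *flag* $g_R$. The flags are pairwise incomparable actions disjoint from $W$. The actions $a_j\setminus(a_1\sqcup\dots\sqcup a_{j-1})$ supply as many regions and flags as we need. A *stored atom* is a formula
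$$R\langle\alpha\rangle:=\neg\mathsf F(g_R\sqcup\alpha),\qquad\alpha\le W.$$
We write $R$ for $R\langle0\rangle$. For a set $\Sigma$ of stored atoms and members of $\Theta_P$, Lemma 6 gives:

**(S1)** $\Sigma$ is consistent with $\Theta_P$ and all stored atoms together.

**(S2)** $\Sigma\models R\langle\beta\rangle$ iff $R\langle\alpha\rangle\in\Sigma$ for some $\alpha\le\beta$.

**(S3)** If $\Sigma\not\models R\langle\beta\rangle$, then $\Sigma\cup\{\neg R\langle\beta\rangle\}$ is consistent with $\Theta_P$ and all stored atoms with names other than $R$.

Side conditions on variables are abbreviations. We impose $z\le r$ by writing $z\sqcap r$ for $z$, and make $w$ disjoint from $x$ by writing $w\setminus x$ for $w$. Arguments of stored atoms are always restricted to $W$ in this way.

**Theorem 1.** Credulous reasoning with normal open theories is 2ExpTime-complete.

*Proof.* Membership is Proposition 3. By [7], it suffices to reduce acceptance by an alternating Turing machine with $2^\ell$ tape cells, where $\ell$ is polynomial in the input length.

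Present the machine by branchings $(q,\sigma)\to(q_1,\sigma_1,\varepsilon_1),(q_2,\sigma_2,\varepsilon_2)$, with head moves $\varepsilon_j$. The accepting configurations form the least set that contains those in the accepting state, and those with a branching whose two successors are accepting.

Use a region $h$ for the head, a region $t_\sigma$ for each symbol, and a name $R_q$ for each state. Take fresh basic actions $b_1,\dots,b_\ell$. Let $[\vec u]$ be the meet of the terms $(b_j\sqcap u_j)\sqcup(\overline{b_j}\sqcap\overline{u_j})$. Identify addresses with tuples in $\{0,1\}^\ell$. The meets of regions with addresses $[i]$ are then non-zero and pairwise disjoint. Head position $i$ and tape contents $w$ have the code
$$(h\sqcap[i])\sqcup\bigsqcup_j(t_{w_j}\sqcap[j]).$$

Let $\Phi=\emptyset$. Include $\top/R_q\langle0\rangle$ for the accepting state $q$. For each branching include
$$\mathrm{Addr}(\vec u,\vec u_1,\vec u_2)\wedge\bigwedge_{j=1,2}R_{q_j}\big\langle x\sqcup(t_{\sigma_j}\sqcap[\vec u])\sqcup(h\sqcap[\vec u_j])\big\rangle\ \Big/\ R_q\big\langle x\sqcup((t_\sigma\sqcup h)\sqcap[\vec u])\big\rangle,$$
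with $x$ disjoint from $h\sqcup[\vec u]$. Here $\mathrm{Addr}$ is a polynomial-size Boolean combination of equations. It says that each of its variables equals $0$ or $1$, and that $\vec u_j=\vec u+\varepsilon_j$ in binary.

All consequents hold in $M_0=(\{0\},\{0\})$. So by Lemma 1 the credulous consequences form the set $E=E(\mathbf A,M_0)$. Equations hold in $M_0$ iff they hold in $\mathbf A$. An instance of $\mathrm{Addr}$ is therefore in $E$ iff its arguments are correctly related addresses.

We claim that a configuration with state $q$ and code $c$ is accepting iff $R_q\langle c\rangle\in E$. The forward direction is an induction on acceptance, taking for $x$ the code of the tape outside the scanned cell.

For the converse, use (S2) and induction on stages. Suppose the argument of the consequent of a branching lies below $c$. Then $\vec u$ is the head position and $\sigma$ is the scanned symbol. The arguments of the two premises lie below the codes of the two successors, which are accepting by induction.

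The initial code has a polynomial-size term, since its blank part is $t_{\rm blank}$ minus the input addresses. This completes the reduction. ∎

### 3.5 Tower-Hardness

A counter machine has transitions $(q,\mathit{op},q')$, where $\mathit{op}$ increments a counter, decrements a positive counter, or tests a counter for zero. It starts in $(q_0,\vec0)$ and has a distinguished state $q_*$.

Give counter $j$ two *counter regions* $r_j,r'_j$, and put $\iota=\bigsqcup_jr'_j$. Use names $T_q$ for states, $K_r$ for regions, and $S$, $\mathit{Ok}$, $\mathit{Err}$. Let $T^*_q$ be $S$ if $q=q_*$, and $T_q$ otherwise. Write $\mathrm{Small}_r(z)$ for $K_r\langle r\setminus z\rangle$. Consider the following normal schemas.

**(D1)** $\top/\mathsf P(x)$ and $\top/\neg\mathsf P(x)$.

**(D2)** For each counter region $r$, with $z,w\le r$ disjoint:
$$\mathrm{Small}_r(z\sqcup w)\wedge\neg\mathsf P(z)\wedge\neg\mathsf P(w)\ /\ \mathit{Err}.$$

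**(D3)** For an increment of counter $j$ from $q$ to $q'$, with $z\le r_j$ and $w\le r'_j\setminus x$:
$$\mathrm{Small}_{r_j}(z)\wedge\neg\mathsf P(w)\wedge T^*_{q'}\langle x\sqcup z\rangle\ /\ T_q\langle x\sqcup w\rangle.$$
For a decrement, exchange $r_j$ and $r_j'$.

**(D4)** For a zero test of counter $j$ from $q$ to $q'$: $\ T^*_{q'}\langle x\sqcup r'_j\rangle\,/\,T_q\langle x\sqcup r'_j\rangle$.

Call $E$ *tame* if $E=\mathrm{Cn}(\Theta_P\cup\Lambda)$ for an ideal $P$ and a set $\Lambda$ of stored atoms with the following property. Each $T$-atom of $\Lambda$ is derivable from $\Theta_P$ and the non-$T$ atoms of $\Lambda$, using (D3) and (D4) as inference rules.

Given $P$, let $\mu(\alpha)\in\mathbb N\cup\{\infty\}$ be the supremum of the sizes of finite families of disjoint actions below $\alpha$ and outside $P$. It is monotone, and positive exactly outside $P$. It is additive on disjoint joins, since an action outside $P$ cannot be split into two members of $P$. Define
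$$\alpha\preceq\vec v\quad\text{iff}\quad\mu(\alpha\sqcap r_j)\le v_j\le\mu(r'_j\setminus\alpha)\ \text{ for all }j.$$
This relation is preserved when $\alpha$ shrinks, and $\iota\preceq\vec0$.

Suppose each counter region contains a sequence of $m\le\infty$ disjoint non-zero *pieces*. For $\vec v$ with entries at most $m$, let $c(\vec v)$ be obtained from $\iota$ by adding the first $v_j$ pieces of $r_j$ and removing the first $v_j$ pieces of $r'_j$, for each $j$.

**Lemma 7.** Let $E$ be tame.

(a) Suppose no instance of (D2) has its prerequisite in $E$. If $T_q\langle\alpha\rangle\in E$ and $\alpha\preceq\vec v$, then there are a non-empty run from $(q,\vec v)$ to some $(q_*,\vec v\,')$ and an action $\alpha'\preceq\vec v\,'$ with $S\langle\alpha'\rangle\in E$.

(b) Suppose $E$ is closed under the rules (D3) and (D4), and contains $\neg\mathsf P(z)$ and $\mathrm{Small}_r(z)$ for every piece $z$ of a counter region $r$. Take a non-empty run from $(q,\vec v)$ to $(q_*,\vec v\,')$ with counters at most $m$ and no intermediate visit to $q_*$. If $S\langle c(\vec v\,')\rangle\in E$, then $T_q\langle c(\vec v)\rangle\in E$.

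*Proof.* (a) The hypothesis gives $\mu(z)\le1$ whenever $z$ lies below a counter region $r$ and $\mathrm{Small}_r(z)\in E$.

We use induction on derivations. By (S2) we may shrink $\alpha$ and assume that $T_q\langle\alpha\rangle$ is the consequent of a rule with premise $T^*_{q'}\langle\beta\rangle$. It suffices to show that the transition is enabled at $\vec v$, and that $\beta\preceq\vec v\,''$ for the resulting values $\vec v\,''$. Only counter $j$ needs checking.

- *Increment.* Passing from $\alpha$ to $\beta$ adds at most $z$ inside $r_j$ and removes $w$ from $r'_j$. Here $\mu(z)\le1\le\mu(w)$. So $\mu(\beta\sqcap r_j)\le v_j+1\le\mu(r'_j\setminus\beta)$.
- *Decrement.* We have $\mu(\beta\sqcap r_j)+\mu(w)=\mu(\alpha\sqcap r_j)\le v_j$. So $v_j\ge1$ and $\mu(\beta\sqcap r_j)\le v_j-1$. Also $v_j\le\mu(r'_j\setminus\alpha)\le\mu(r'_j\setminus\beta)+1$.
- *Zero test.* Here $r'_j\le\alpha=\beta$, so $v_j=0$.

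(b) Use backward induction along the run. For an increment from value $v$, take piece number $v+1$ of the two regions as $z$ and $w$. For a decrement, take piece number $v$. In both cases $x$ is the current code minus $w$. For a zero test, the current code contains $r'_j$. ∎

It remains to supply the predicate $\mathrm{Small}$. Normal defaults can do so on regions with a tower of pieces.

**Theorem 2.** Skeptical reasoning with normal open theories is Tower-complete. Hardness holds with literal consequents.

*Proof.* Membership is Proposition 4. The following problem is Tower-hard [19, §§2.3.2, 4.1.1]: given $\ell\ge1$ in unary and a deterministic counter machine whose counters stay at most $\mathrm{tower}(\ell)$, decide whether it reaches $q_*\ne q_0$.

Give the counter regions *level* $\ell$, and add one region of each level $0,\dots,\ell-1$. For $r$ of positive level, let $r^-$ be the region one level below. Take $\Phi=\emptyset$, the schemas (D1)–(D4), and the following.

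**(D5)** $\top/K_r\langle0\rangle$ for $r$ of level $0$, and $\top/K_r\langle r^-\rangle$ for the other regions.

**(D6)** For $r$ of positive level, with $x,z\le r^-$ and pairwise disjoint $y,y',w\le r$:
$$\mathrm{Small}_{r^-}(z)\wedge\neg\mathsf P(w)\wedge K_r\langle x\sqcup z\sqcup y\rangle\wedge K_r\langle x\sqcup z\sqcup y'\rangle\ /\ K_r\langle x\sqcup y\sqcup y'\sqcup w\rangle.$$

**(D7)** $\top/S\langle0\rangle$, $\quad T_{q_0}\langle\iota\rangle/\mathit{Ok}$, $\quad\top/\neg\mathit{Ok}$.

We show that the machine reaches $q_*$ iff some extension omits $\mathit{Ok}\to\mathit{Err}$.

*From an extension to a run.* Let $E$ be such an extension. It contains neither $\neg\mathit{Ok}$ nor $\mathit{Err}$. So $\top/\neg\mathit{Ok}$ is not generating, which means that $\mathit{Ok}\in E$.

By (D1), $E$ decides every formula $\mathsf P(\alpha)$, so it includes $\Theta_P$ for an ideal $P$. All other generating consequents are stored atoms. Since the generating defaults are grounded, $E$ is tame.

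By (S1) and $\mathit{Err}\notin E$, no instance of (D2) has its prerequisite in $E$. By (S2), $\mathit{Ok}$ was produced by (D7), so $T_{q_0}\langle\iota\rangle\in E$. Lemma 7(a) gives a run to $q_*$.

*From a run to an extension.* Partition each region of level $i$ into $\mathrm{tower}(i)$ non-zero pieces. Choose one ultrafilter containing each piece, and let $P$ consist of the actions that belong to none of them. Then $\mu(\alpha)$ is the number of chosen ultrafilters containing $\alpha$.

Put $M=(P,\{0\})$ and $E=E(\mathbf A,M)$. This set is tame, and is closed under all our rules whose consequents are stored atoms.

*Claim.* $\mathrm{Small}_r(z)\in E$ for each piece $z$ of $r$. Moreover, if $z\le r$ and $\mathrm{Small}_r(z)\in E$, then $\mu(z)\le1$.

We use induction on the level. Level $0$ is immediate. Otherwise, let $r^-$ have $m$ pieces, so that $r$ has $2^m$.

By induction on $j\le m$, we have $K_r\langle x\sqcup y\rangle\in E$ whenever $x$ is $r^-$ minus $j$ pieces and $y$ is a join of $2^j-1$ pieces of $r$. The case $j=0$ is (D5). For the step, apply (D6), taking for $z$ one of the removed pieces and splitting $2^{j+1}-1$ pieces as $(2^j-1)+(2^j-1)+1$. The case $j=m$ is the first assertion.

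For the second assertion, every $K_r\langle\alpha\rangle\in E$ satisfies
$$\mu(\alpha\sqcap r)+1\ \ge\ 2^{\mu(r^-\setminus\alpha)}.$$
Indeed, the inequality holds for (D5) and is preserved when $\alpha$ grows. It is also preserved by (D6), where $\mu(z)\le1\le\mu(w)$ gives
$$\mu(y\sqcup y'\sqcup w)+1\ge(\mu(y)+1)+(\mu(y')+1)\ge2\cdot2^{\mu(r^-\setminus(x\sqcup z))}\ge2^{\mu(r^-\setminus x)}.$$
For $\alpha=r\setminus z$ we get $\mu(r\setminus z)\ge2^m-1$, so $\mu(z)\le1$. This proves the claim.

By the claim, (D2) never applies, so $\mathit{Err}\notin E$. By Lemma 7(b) and (D7), $\mathit{Ok}\in E$.

The model $M$ is saturated: a $\mathsf P$-literal consistent with $E$ holds in $M$, all stored atoms hold in $M$, and $\neg\mathit{Ok}$ is inconsistent with $E$. By Lemma 1, $E$ is an extension. It omits $\mathit{Ok}\to\mathit{Err}$. ∎

### 3.6 Semi-Normal Defaults

Semi-normal defaults can guess an arbitrary upward closed set of actions. This removes the bound on the counters.

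**Theorem 3.** For arbitrary open theories, credulous reasoning is $\Sigma^1_1$-complete and skeptical reasoning is $\Pi^1_1$-complete. Skeptical reasoning over justified extensions is also $\Pi^1_1$-complete. Hardness holds for semi-normal theories with literal consequents.

*Proof.* Being an extension is an arithmetical property of $E$, because $\Gamma(E)$ is generated by finite derivations relative to $E$. Being a maximal grounded compatible set is also arithmetical, because maximality can be tested by adding one default at a time. This gives the upper bounds.

It is $\Sigma^1_1$-hard to decide whether a nondeterministic counter machine has a *recurring* run, one that visits $q_0$ infinitely often [1]. Put $q_*=q_0$, and use only the counter regions. Take $\Phi=\emptyset$, the schemas (D1)–(D4), and the following. Here $R$ ranges over $S$ and the names $K_r$, and each $R'$ is a new name.

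**(D8)** $\top:\neg R'\langle W\setminus x\rangle\wedge R\langle x\rangle\,/\,R\langle x\rangle$ and $\top:\neg R\langle W\setminus x\rangle\wedge R'\langle x\rangle\,/\,R'\langle x\rangle$.

**(D9)** $S\langle x\rangle:\neg T_{q_0}\langle x\rangle\wedge\mathit{Err}\,/\,\mathit{Err}$ and $\top:\neg T_{q_0}\langle\iota\rangle\wedge\mathit{Err}\,/\,\mathit{Err}$.

*From a justified extension to a run.* Suppose a justified extension $E$ omits $\mathit{Err}$. It is consistent, so its $\mathsf P$-literals lie in some $\Theta_P$. No justification contains $\neg\mathit{Err}$. So by (S1)–(S3), adding members of $\Theta_P$ or $\mathit{Err}$ to the consequents leaves every justification in use consistent. Maximality then gives four properties:

1. $E$ is tame;
2. no instance of (D2) has its prerequisite in $E$;
3. $T_{q_0}\langle\iota\rangle\in E$;
4. $S\langle\alpha\rangle\in E$ implies $T_{q_0}\langle\alpha\rangle\in E$.

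Starting from $\iota\preceq\vec0$, apply Lemma 7(a) and property 4 alternately. This yields a recurring run.

*From a run to an extension.* Fix a recurring run. Choose infinitely many disjoint non-zero pieces in each region, and define $P$ from one ultrafilter per piece, as in Theorem 2. Define upward closed subsets of ${\downarrow}W$ as follows.

- $U_{K_r}$ is generated by the actions $r\setminus z$, for $z$ a piece of $r$.
- $U_S$ is generated by the codes $c(\vec v)$, for $(q_0,\vec v)$ on the run.
- $U_{R'}=\{\alpha\le W: W\setminus\alpha\notin U_R\}$.

Start with $\Theta_P$ and the atoms $Q\langle\alpha\rangle$ with $\alpha\in U_Q$, for each of these names $Q$. Let $E$ be their closure under consequence, (D3) and (D4). It is tame and omits $\mathit{Err}$.

The generating instances of (D1) produce exactly $\Theta_P$. By (S2) and (S3), those of (D8) produce exactly the initial stored atoms. By (S1), the justifications of (D3) and (D4) are always consistent with $E$.

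No instance of (D2) is generating, because $z\le r$ and $\mathrm{Small}_r(z)\in E$ put $z$ below a single piece. By Lemma 7(b), $T_{q_0}\langle c(\vec v)\rangle\in E$ for every visit $(q_0,\vec v)$ of the run. So no instance of (D9) is generating. Hence $\Gamma(E)=E$.

Consistent extensions are justified. So, under either semantics, $\mathit{Err}$ is a skeptical consequence iff there is no recurring run.

*Credulous reasoning.* Add the default

**(D10)** $\top:\neg\mathit{Err}\wedge\mathit{Ok}\,/\,\mathit{Ok}$.

Given a recurring run, adding $\mathit{Ok}$ to the set $E$ above and closing deductively gives an extension. Conversely, an extension containing $\mathit{Ok}$ must obtain it from (D10), by (S2), and so omits $\mathit{Err}$. Properties 1–4 follow from its being grounded and closed under applicable defaults. They again give a recurring run. ∎

### 3.7 Fixed Schemas

In applications the principles are usually fixed and only the facts vary. This does not lower the complexity.

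**Theorem 4.** Each lower bound in Theorems 2 and 3 holds for a fixed finite set of default schemas with literal consequents and a fixed query. The schemas are normal for Theorem 2 and semi-normal for Theorem 3. The input is a finite set of variable-free literals $\neg\mathsf F(\lambda)$.

*Proof.* Keep (D1). All other schemas in (D2)–(D10) come from a fixed finite list of templates, by substituting regions, flags, $W$ and $\iota$ for parameters. We record these substitutions in the facts.

Fix pairwise disjoint non-zero actions $e$, $i$, $h$, and $\eta^+_{\tau,l},\eta^-_{\tau,l}$ for each template $\tau$ and parameter position $l$. Given a machine, choose its regions and non-zero actions $f_R$ pairwise disjoint and below $e$. Use the flags $g_R=h\sqcup f_R$, and treat $f_R$ as the parameter in place of $g_R$. All parameter values now lie below $e$. Choose $f_{\mathit{Ok}}$ and $f_{\mathit{Err}}$ independently of the machine, so that the query is fixed.

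Number the schemas of the construction, and choose pairwise disjoint non-zero actions $i_j\le i$. Suppose schema $j$ comes from $\tau$ with values $c_{j1},c_{j2},\dots$. For each $l$, include the facts
$$\neg\mathsf F(\eta^+_{\tau,l}\sqcup i_j\sqcup c_{jl}),\qquad\neg\mathsf F\big(\eta^-_{\tau,l}\sqcup((i\sqcup e)\setminus(i_j\sqcup c_{jl}))\big).$$
Turn each template $\tau$ into a single schema. Its parameters become variables $p_l\le e$. It gets a new variable $y\le i$ and the additional prerequisite
$$\bigwedge_l\ \neg\mathsf F(\eta^+_{\tau,l}\sqcup y\sqcup p_l)\wedge\neg\mathsf F\big(\eta^-_{\tau,l}\sqcup((i\sqcup e)\setminus(y\sqcup p_l))\big),$$
which we call its *guard*.

Let $\Sigma$ consist of the facts, some stored atoms and some members of $\Theta_P$. The argument of a fact contains some $\eta^\pm_{\tau,l}$, so it is below no argument of a stored atom. By Lemma 6, (S1)–(S3) still hold for $\Sigma$.

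The argument of a stored atom contains $h$, so it is below no argument in a guard. By Lemma 6, $\Sigma$ entails a guard for $\tau$ iff for each $l$ there are schemas $j,j'$ coming from $\tau$ with
$$i_j\sqcup c_{jl}\ \le\ y\sqcup p_l\ \le\ i_{j'}\sqcup c_{j'l}.$$
This forces $j=j'$, $y=i_j$ and $p_l=c_{jl}$. In particular, $j$ is the same for every $l$.

So the instances with an entailed guard are exactly those of the original schemas, and their guards follow from the facts alone. Every extension examined or built in the two hardness proofs is now axiomatized by a set such as $\Sigma$, since $\top/\neg\mathit{Ok}$ is generating in none of them. Those proofs therefore apply unchanged. ∎

## 4 Illustrating Example

Let $\mathsf d$ stand for driving and $\mathsf o$ for overtaking, and suppose that overtaking is forbidden: $\Phi=\{\mathsf F(\mathsf o)\}$.

First adopt the principle $\top/\neg\mathsf F(x)$. A model $(P,F)$ of $\Phi$ is saturated iff $F={\downarrow}\mathsf o$. By Lemma 1, there is a single extension, axiomatized by $\mathsf F(\mathsf o)$ and all $\neg\mathsf F(\alpha)$ with $\alpha\not\le\mathsf o$. So driving is weakly permitted. If the road closes and we learn $\mathsf F(\mathsf d\setminus\mathsf o)$, this conclusion is lost.

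Now adopt $\top/\mathsf P(x)$ instead. The single extension is $\mathrm{Cn}\{\mathsf F(\mathsf o),\mathsf P(1)\}$, which contains $\mathsf o=0$. The principle has resolved the conflict by declaring overtaking impossible. Thus defaults can change the algebra of actions even when they contain no equation.

Finally, add $\neg(\mathsf o=0)$ to the facts. The saturated models are now the models of the facts whose permitted ideal is a maximal ideal omitting $\mathsf o$. There are continuum many extensions, one for each such ideal. The formula $\mathsf P(\overline{\mathsf o})$ is a skeptical consequence. The formula $\mathsf P(\mathsf d\sqcap\mathsf o)$ is a credulous consequence but not a skeptical one.

## 5 Final Remarks

The results mark out how far the programme of [5] can be automated once defaults contain action variables. Normal schemas with arbitrary formulas can be handled through pairs of ideals, at a cost that is non-elementary for skeptical reasoning. For semi-normal schemas, Theorem 3 rules out any sound and complete recursively enumerable calculus for either consequence relation.

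We have used Reiter's extensions throughout, and not the completeness theorem of [5]. The semantics there keeps the Lindenbaum–Tarski algebra of the facts fixed. It therefore validates $\neg(a_1=0)$ over the empty theory, although this formula has no default proof, so that theorem needs a restriction. Definition 1 avoids the problem by letting $P\cap F$ vary. Later work by the same authors algebraizes DAL and its variants [2] and default modal logics [6].

Open defaults go back to Reiter [18]. Baader and Hollunder [3] showed that they can make a decidable description logic undecidable, and recovered decidability by instantiating them only with named individuals. Analytical complexity is known for predicate logic programs [13] and for predicate default logic over a countable domain [15]. Theorem 3 reaches it with two monadic operators over a locally finite algebra of terms. Lemma 1 is in the spirit of earlier model-based descriptions of extensions [4, 8], and recursive rules over Boolean algebras occur in constraint databases [10]. Representing a counter by two complementary regions is the familiar complementary-place construction for Petri nets.

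The closest complexity result we know is due to Lutz and Manière [11], who prove that circumscribing unary predicates in the guarded fragment is Tower-complete. Their upper bound also separates small from large multiplicities repeatedly, an idea familiar from Rackoff's work [17], and their lower bound also uses error predicates. In their setting, querying is elementary once the ontology and query are fixed. By Theorem 4, fixing the schemas and query does not help here.

Marek, Treur and Truszczyński [14] showed that prerequisites can be eliminated from any normal default theory. For finite open theories over DAL, Proposition 4 and Theorem 2 show that no elementary-time translation into normal theories without prerequisites preserves skeptical consequence. The same holds for eliminating negation from consequents.

We have not determined the exact complexity of the elementary cases. Nor have we settled decidability for non-normal schemas whose consequents use disjunction but no negation. A further question is which of the richer action algebras suggested in [2, 5] admit a cutoff like that of Lemma 4.
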